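# On the diameter of polytopes with small facet normals and edge directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the largest diameter of a polyhedron $\{x\in\mathbb R^n : Ax\le b\}$ with $A$ integral, assuming that the entries and the $(n-1)\times(n-1)$ sub-determinants of every *feasible basis* are at most $\Delta$ in absolute value. The answer is $\Theta(\Delta^2n^3)$. This assumption is all that is needed in the proofs of the bound $O(\Delta^2n^{3.5}\log n\Delta)$ for polytopes, by Bonifas, Di Summa, Eisenbrand, Hähnle and Niemeier, and of the bound $O(\Delta^2n^3\log n\Delta)$ by Dadush and Hähnle.

For $\Delta=1$ we obtain simple polytopes of cubic diameter whose facet normals and edge directions are all $0/\pm1$ vectors. Our examples also show that, under the same assumption, the volume-expansion rate of Bonifas et al. is optimal. The lower bounds do not apply when *all* sub-determinants of $A$ are required to be small.

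## 1 Introduction

The *diameter* of a pointed polyhedron $P=\{x\in\mathbb R^n: Ax\le b\}$ is the largest distance between two vertices in its vertex-edge graph. The polynomial Hirsch conjecture asks for a bound that is polynomial in $n$ and the number $m$ of inequalities. In general only quasi-polynomial bounds are known [KK92], but much more can be said if $A$ is integral with small sub-determinants.

Dyer and Frieze [DF94] gave a polynomial bound for totally unimodular $A$. Bonifas et al. [BDEHN14] proved the bounds $O(\Delta^2n^{3.5}\log n\Delta)$ for polytopes and $O(\Delta^2n^4\log n\Delta)$ for polyhedra, where $\Delta$ bounds the sub-determinants of $A$. Dadush and Hähnle [DH16] improved both to $O(\Delta^2n^3\log n\Delta)$.

Bonifas et al. point out that their argument involves only sub-determinants of order $1$ and $n-1$. Moreover, it inspects them one vertex at a time, and the same is true of the diameter bound in [DH16]. To make this precise, call a non-singular $n\times n$ submatrix of $A$ a *feasible basis* if its inequalities are all tight at some vertex. We say that $P$, with its given description, is *locally $(\Delta_1,\Delta_{n-1})$-bounded* if $A$ is integral and every feasible basis has entries bounded by $\Delta_1$ and sub-determinants of order $n-1$ bounded by $\Delta_{n-1}$. Here and below, bounds on entries and coefficients refer to absolute values. If $\Delta_1=\Delta_{n-1}=\Delta$, we say *locally $\Delta$-bounded*. The reach of these proofs is thus measured by the following question.

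> How large can the diameter of a locally $\Delta$-bounded polyhedron in $\mathbb R^n$ be?

Quadratic growth in $n$ occurs for dual transportation polyhedra [Bal84] and for permutahedra. We know of no earlier example with faster growth for fixed $\Delta$. The lower bounds of Bludov et al. [BGK+25], for related parameters, concern fixed dimension. Narayanan, Shah and Srivastava [NSS22] have an upper bound with the factor $n^2$ in place of $n^3$, but it also depends on $b$ and $m$.

We show that the true growth is cubic, already for $\Delta=1$.

**Theorem 1.** *For every $k\ge1$ there is a simple polytope of dimension $8k+1$ and diameter at least $k^3$ such that, for every feasible basis $B$, all entries of $B$ and $B^{-1}$ lie in $\{0,\pm1\}$. In particular, its facet normals and edge directions are $0/\pm1$ vectors.*

The factors $n^3$ and $\Delta^2$ can be forced simultaneously, and the logarithm can be removed from the upper bound.

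**Theorem 2.** *Let $n\ge2$.*

1. *For every integer $\Delta\ge1$ there is a simple, locally $\Delta$-bounded polytope in $\mathbb R^n$ of diameter $\Omega(\Delta^2n^3)$. The implied constant is absolute.*
2. *Every locally $(\Delta_1,\Delta_{n-1})$-bounded pointed polyhedron in $\mathbb R^n$ has diameter at most $\pi\Delta_1\Delta_{n-1}n^3$.*

For a set $I$ of vertices, let $\operatorname{vol}(I)$ be the fraction of the unit ball covered by their normal cones. Let $\mathcal N(I)$ be the set of neighbors of $I$ outside $I$. The central lemma of [BDEHN14], whose proof applies to every simple locally $\Delta$-bounded polytope, gives
$$\operatorname{vol}(\mathcal N(I))\ \ge\ \sqrt{2/\pi}\;\Delta^{-2}n^{-2.5}\operatorname{vol}(I)\qquad\text{if }\operatorname{vol}(I)\le 1/2 .$$
In this class, only the constant can be improved.

**Theorem 3.** *For all integers $n\ge19$ and $\Delta\ge1$ there is a simple, locally $\Delta$-bounded polytope in $\mathbb R^n$ with a set $I$ of vertices such that $0<\operatorname{vol}(I)\le1/2$ and $\operatorname{vol}(\mathcal N(I))=O(\Delta^{-2}n^{-2.5})\cdot\operatorname{vol}(I)$.*

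### The proof method

We construct normal fans. Throughout the constructions, a *fan* $\Sigma$ is the normal fan of a polytope, possibly of lower dimension, and its *cells* are the normal cones of the vertices. Two vertices are adjacent exactly when their cells share a facet. A function is *$\Sigma$-linear* if it is continuous and linear on each cell. Its *coefficients* are those of its linear pieces.

We call $\Sigma$-linear functions $f_1,\dots,f_M$ *separators* if, on each cell, they are non-zero, no two are proportional, and none takes both signs. The *level* of a vertex is the number of separators that are non-negative on its cell.

**Lemma 4.** *The levels of adjacent vertices differ by at most one.*

*Proof.* A separator with opposite signs on two adjacent cells vanishes on their common facet. Two linear forms that vanish on this facet are proportional. ∎

The task is to create many separators while keeping all bases and their inverses small.

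**Lemma 5.** *Let $k,D$ be positive integers. In each of the following two cases there is a simple polytope whose feasible bases have determinant $\pm1$, together with $M$ separators for which both level $0$ and level $M$ occur.*

*(a) The dimension is $8k+1$, the polytope is locally $1$-bounded, and $M=k^3$.*

*(b) The dimension is $18k+1$, the polytope is locally $49D$-bounded, and $M=D^2k^3$.*

*Proof of Theorem 1 and of Theorem 2(1).* Theorem 1 follows from Lemmas 4 and 5(a), since the inverse of a basis of determinant $\pm1$ is its adjugate up to sign.

Taking the product with a cube preserves simplicity, determinants $\pm1$ and the local bound, and does not decrease the diameter. For $n\ge19$, put $k=\lfloor (n-1)/18\rfloor$. Use Lemma 5(a) if $\Delta<49$, and Lemma 5(b) with $D=\lfloor\Delta/49\rfloor$ otherwise. Then multiply by a cube to reach dimension $n$.

For $n\le18$, start instead from a polygon whose normals are all $\Omega(\Delta^2)$ primitive vectors in $[-\Delta,\Delta]^2$. Consecutive normals have determinant $\pm1$, since the triangle they span with the origin contains no other lattice point. ∎

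The idea behind Lemma 5(a) is as follows. We sort two groups of variables by absolute value, obtaining lists $(y_i)$ and $(y'_j)$. As a new variable $t$ increases, it passes the sums $y_i+y'_j$, which gives $k^2$ separators. We call this a *lap*. We stack $k$ laps and measure their heights by different entries of the lists, so no coefficient is used twice. The facet normals now have large $t$-entries. We repair this by writing $t$ as a sum of new variables, in the manner of a unary counter. For (b), a Farey subdivision makes the laps $D$ times thinner, and we let $t$ travel $D$ times farther.

*Remarks.* The cubic count was suggested by Stanley's triangulation of the cube by the hyperplanes $x_i+\dots+x_j\in\mathbb Z$ [Sta77, LP07]. The cones over that triangulation do not cover the space, and their facet equations have coefficients of order $n$. Stacking graphs over a unimodular triangulation is the idea of the chimney construction, see [HPPS21]. Lemma 8 below is the usual fan of an iterated $\mathbb P^1$-bundle from toric geometry.

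### Organization of the paper

Sections 2 and 3 prove parts (a) and (b) of Lemma 5. Section 4 proves the upper bound. In Section 5 we prove Theorem 3, derive tight bounds for two geometric parameters, and describe what remains open.

## 2 Cubic diameter

A cone in $\mathbb R^d$ is *unimodular* if it is spanned by a basis $a_1,\dots,a_d$ of $\mathbb Z^d$, its *generators*. The dual basis $\lambda_1,\dots,\lambda_d$ consists of integral linear forms, its *facet forms*. A fan is unimodular if all its cells are.

A polytope with a unimodular normal fan is simple, and we describe it by its primitive facet normals. The rows of a feasible basis $B$ are then the generators of a cell, and the columns of $B^{-1}$ are the coefficient vectors of its facet forms. So the polytope is locally $\Delta$-bounded as soon as *all entries of generators and all coefficients of facet forms are bounded by $\Delta$*.

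### 2.1 Three operations on fans

The first lemma guarantees that all our subdivisions come from polytopes.

**Lemma 6.** *Let $\Sigma$ be a fan and let $f_1,\dots,f_N$ be $\Sigma$-linear. Cut each cell along the hyperplanes $f_l=0$, ignoring functions that vanish on the whole cell. The resulting cones are again the cells of a fan.*

*Proof.* Let $h$ be the support function of a polytope with normal fan $\Sigma$, and put $h'=h+\varepsilon\sum_l|f_l|$ with $\varepsilon>0$. This function is continuous and linear on each new cone.

Consider two new cones that meet in codimension one. If they lie in the same old cell, then $h$ is linear on that cell, all $|f_l|$ are convex on it, and one of them has a strictly convex bend between the two cones. Otherwise $h$ has a strictly convex bend between them, which persists in $h'$ for small $\varepsilon$.

Thus the slope of $h'$ along a generic line strictly increases at each change of cone. It follows that $h'$ is convex and that the new cones are its maximal domains of linearity. It is therefore the support function of the required polytope. ∎

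Products of fans, and preimages of fans under surjective linear maps, are also fans. The next lemma describes a single lap.

**Lemma 7.** *Let $C\subseteq\mathbb R^d$ be a unimodular cone, $g$ an integral linear form, and $\mu_1,\dots,\mu_p,\mu'_1,\dots,\mu'_q$ distinct facet forms of $C$, with $p+q\ge1$. Put $u_i=\mu_1+\dots+\mu_i$ and $u'_j=\mu'_1+\dots+\mu'_j$. The hyperplanes*
$$t=g+u_i+u'_j\qquad(0\le i\le p,\ 0\le j\le q)$$
*cut $\{(z,t): z\in C,\ g\le t\le g+u_p+u'_q\}$ into unimodular cones. Each of their facet forms is a facet form of $C$ or equals $\pm(t-g-u_i-u'_j)$. In each of their generators $(a,t)$, the vector $a$ is a generator of $C$, or the sum of the two generators dual to some $\mu_i$ and some $\mu'_j$.*

*Proof.* Put $w_j=t-g-u'_j$, and let $\nu_1,\nu_2,\dots$ be the remaining facet forms of $C$. Then $C\times\mathbb R$ is defined by $\nu_l\ge0$ and the two chains
$$0=u_0\le\dots\le u_p,\qquad w_q\le\dots\le w_0 .$$
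The hyperplanes are $u_i=w_j$, so the pieces of $C\times\mathbb R$ correspond to the ways of merging these chains. The two merges in which one chain wholly precedes the other give $t\le g$ and $t\ge g+u_p+u'_q$. Fix any other merge.

Its $p+q+1$ consecutive differences generate the same group of forms as $u_1,\dots,u_p,w_0,\dots,w_q$. This is the group generated by the $\mu_i$, the $\mu'_j$ and $t-g$. Together with the $\nu_l$, the differences are therefore a basis of the lattice of integral forms. They define the piece, and each has the stated shape.

At the generator dual to $\nu_l$, the merged chain is zero, so $a$ is a generator of $C$. At a generator dual to a difference, all $\nu_l$ vanish and the merged chain is constant except for one jump of size $1$. Hence at most one $\mu_i$ and at most one $\mu'_j$ equal $1$, and the others vanish. They do not all vanish, because the jump would then separate the two chains. ∎

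The third operation distributes the variable $t$ over several new variables.

**Lemma 8.** *Let $\Sigma$ be a unimodular fan in the variables $(z,t)$, let $\phi_1,\dots,\phi_N$ be $\Sigma$-linear with integer coefficients, and let $D$ be a positive integer. Substitute*
$$t=x_0+D(x_1+\dots+x_N)$$
*and cut the preimages of the cells along $x_l=\phi_l(z,t)$ for $l=1,\dots,N$. The result is a unimodular fan in the variables $(z,x_0,\dots,x_N)$. Its facet forms are those of $\Sigma$ and the forms $\pm(x_l-\phi_l)$. Its generators are the vectors $\pm(e_l-De_0)$, where $e_l$ is the unit vector of $x_l$, and the images of the generators of $\Sigma$ under*
$$L(z,t)=\Big(z,\ t-D\sum_l\phi_l(z,t),\ \phi_1(z,t),\dots,\phi_N(z,t)\Big).$$

*Proof.* The result is a fan by Lemma 6. A new cell is given by an old cell and a sign for each $x_l-\phi_l$. The map $L$ preserves the values of $z$ and $t$, and all $x_l-\phi_l$ vanish on its image. At $e_l-De_0$ we have $z=0$ and $t=0$. Hence, with matching signs, the listed integral forms and integral vectors are dual bases. ∎

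We refer to the functions $\phi_l$ as *digits*.

### 2.2 Proof of Lemma 5(a)

**Sorting.** Split $z\in\mathbb R^{6k}$ into two halves. Let $y_1\le\dots\le y_{3k}$ and $y'_1\le\dots\le y'_{3k}$ be the sorted absolute values of their entries, and put $y_0=y'_0=0$. Let $\Sigma_0$ be the fan whose cells fix all signs and both sorting orders. It is cut out by a hyperplane arrangement.

The cells are unimodular, with facet forms $\mu_i=y_i-y_{i-1}$ and $\mu'_j=y'_j-y'_{j-1}$. The generator dual to $\mu_i$ is a $0/\pm1$ vector supported on the first half. The one dual to $\mu'_j$ is a $0/\pm1$ vector supported on the second half.

**Laps.** Define
$$T_s=\sum_{l=s+1}^{2k}(y_l+y'_l)\quad(k\le s\le 2k),\qquad W_{s,i,j}=T_s+y_i+y'_j\quad(k<s\le2k,\ 0\le i,j\le s).\tag{1}$$
Then $0=T_{2k}\le\dots\le T_k$, and
$$T_s=W_{s,0,0}\le W_{s,i,j}\le W_{s,s,s}=T_{s-1}.$$
Since $T_s$ involves only indices larger than $s$, no $y_l$ or $y'_l$ occurs twice in $W_{s,i,j}$. Its coefficients are therefore $0,\pm1$.

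Cut $\Sigma_0\times\mathbb R$ along all graphs $t=W_{s,i,j}$. This gives a fan $\Sigma$ by Lemma 6. Over each cell of $\Sigma_0$, the lap $T_s\le t\le T_{s-1}$ is subdivided as in Lemma 7, with $p=q=s$ and $g=T_s$. The two remaining cells, $t\le0$ and $t\ge T_k$, are also unimodular. Their generators are $(0,-1)$ and the $(a,0)$, respectively $(0,1)$ and the $(a,T_k(a))$, where $a$ runs over the generators of the cell of $\Sigma_0$.

So $\Sigma$ is unimodular, and its facet forms have coefficients $0,\pm1$. Every generator other than $(0,\pm1)$ has the form
$$(a,t)\quad\text{with}\quad a\in\{0,\pm1\}^{6k},\quad 0\le t\le T_k(a).\tag{2}$$
Here we used that the two summands of $a$ allowed by Lemma 7 have disjoint supports.

**Digits.** Write $\operatorname{med}$ for the median of three numbers. For $k<s\le2k$, take the two digits
$$\operatorname{med}(0,\ t-T_s,\ y_s),\qquad \operatorname{med}(0,\ t-T_s-y_s,\ y'_s).$$
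These $2k$ functions are $\Sigma$-linear, since over a cell of $\Sigma_0$ they bend only along the graphs of $W_{s,0,0}$, $W_{s,s,0}$ and $W_{s,s,s}$. Their sum is $\operatorname{med}(0,t,T_k)$. Apply Lemma 8 with these digits and $D=1$. The new fan has dimension $8k+1$.

At a generator of the form (2), each digit is $0$ or $1$ and their sum is $t$. Its image under $L$ is thus a $0/\pm1$ vector. The generators $(0,\pm1)$ map to $\pm e_0$, and the additional generators are $\pm(e_l-e_0)$.

The old facet forms still have coefficients $0,\pm1$ after the substitution $t=x_0+\dots+x_{2k}$. On any cell, a digit $\phi_l$ equals $0$, some $y_s$ or $y'_s$, or some $t-W_{s,i,j}$. In each case $x_l-\phi_l$ has coefficients $0,\pm1$. The polytope is therefore locally $1$-bounded.

**Separators.** Consider the $k^3$ functions
$$t-W_{s,i,j}\qquad(k<s\le2k,\ 1\le i,j\le k).$$
None takes both signs on a cell. For these indices, $T_s<W_{s,i,j}<T_{s-1}$ holds in the interior of each cell of $\Sigma_0$, so functions from different laps are different there. Functions from the same lap are different because $y_1,\dots,y_k,y'_1,\dots,y'_k$ are linearly independent on the cell. All have coefficient $1$ at $x_0$, so no two are proportional. They are all negative at $-e_0$ and all positive at $e_0$, so levels $0$ and $k^3$ occur. ∎

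## 3 The case of large $\Delta$

We now prove Lemma 5(b). We repeat the stack of laps $D^2$ times. Simply adding up $D^2$ copies of $T_k$ would give coefficients that are too large, so we start each repetition at a rounded multiple of $\|z\|_1$.

Rounding is controlled as follows. The *weight* of a variable in a unimodular cone is the sum of the absolute values of its coefficients in the facet forms. Every linear form satisfies $f=\sum_i f(a_i)\lambda_i$, and so:

> **(R)** If $|f|\le c$ at all generators, then a variable of weight $\omega$ has coefficient at most $c\omega$ in $f$.

On a unimodular fan $\Sigma$, arbitrary values at the generators extend uniquely to a $\Sigma$-linear function, and integer values give integer coefficients. For a $\Sigma$-linear $f$, we write $\lfloor f\rfloor$ for the extension of the values $\lfloor f(a)\rfloor$.

### 3.1 Thin laps

We use the classical Farey subdivision of the plane. Start with the four quadrants. As long as a cell has generators $a,a'$ with $\|a+a'\|_1\le D$, split it along $a+a'$. Call the generators present at the end *short*. Then split every cell once more along the sum of its generators, and call these new generators *long*.

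Short generators have $1$-norm at most $D$, and long ones have $1$-norm in $(D,2D]$. Each cell is unimodular, with one generator of each kind. The cells are the normal cones of a polygon circumscribed about a circle.

Let $\eta$ be the function that is linear on these cells, $1$ at long generators and $0$ at short ones. On each cell it is a facet form, with coefficients bounded by $D$. The other facet form has coefficients bounded by $2D$. Moreover, $0\le\eta(\xi)\le\|\xi\|_1/D$.

Now let $z=(\xi_1,\dots,\xi_{6k})\in\mathbb R^{12k}$ consist of $6k$ planar blocks. Let $y_1\le\dots\le y_{3k}$ and $y'_1\le\dots\le y'_{3k}$ be the sorted values $\eta(\xi_l)$ in the first and second half of the blocks, with $y_0=y'_0=0$. Let $\Sigma_0$ be the product of the planar fans, cut along $\eta(\xi_l)=\eta(\xi_{l'})$ for $l,l'$ in the same half.

This fan is unimodular. The facet forms of a cell are the differences $\mu_i=y_i-y_{i-1}$ and $\mu'_j=y'_j-y'_{j-1}$, and the $6k$ forms dual to short generators. Each block of a generator is zero, short or long, and so has $1$-norm at most $2D$. Each variable occurs in at most two differences and one further form. Its weight is thus at most $4D$.

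Define $T_s$ and $W_{s,i,j}$ by (1). Their coefficients are bounded by $D$. The function $Q(z)=\|z\|_1$ is $\Sigma_0$-linear, and $T_k\le Q/D$. For $0\le r\le D^2$, put
$$f_r=rQ/D,\qquad g_r=\lfloor f_r\rfloor .$$
Then $g_0=0$ and $g_{D^2}=DQ$. For $r<D^2$ we have
$$g_r+T_k=\lfloor f_r+T_k\rfloor\le g_{r+1}.$$
So a full stack of laps fits between $g_r$ and $g_{r+1}$. We call this region *round $r$*.

### 3.2 A coarse and a fine fan

We build an increasing chain of $\Sigma_0$-linear functions with integer coefficients, leading from $0$ to $DQ$. In round $r$ the chain starts at $g_r$. For $s=2k,\dots,k+1$ in turn, it continues with
$$g_r+W_{s,1,0},\ \dots,\ g_r+W_{s,s,0},\ g_r+W_{s,s,1},\ \dots,\ g_r+W_{s,s,s}.$$
It has now reached $g_r+T_k$. Next, let $f$ move linearly from $f_r+T_k$ to $f_{r+1}$. Whenever $\lfloor f(a)\rfloor$ increases at a generator $a$, raise the value of the current function at $a$ by one and append the result. Simultaneous increases are handled one at a time. This ends at $g_{r+1}$.

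On each cell, consecutive members of the chain differ by zero or by one facet form.

Let $G$ be a member of the chain between $g_r$ and $g_{r+1}$, inclusive, or any of the functions $g_r+W_{s,i,j}$. Then $f-1\le G\le f$ holds at all generators, for some $\Sigma_0$-linear $f$ with $f_r\le f\le f_{r+1}$ and coefficients bounded by $2D$. Indeed, $f$ can be taken to be $f_r+W_{s,i,j}$ or a convex combination of $f_r+T_k$ and $f_{r+1}$. By (R),
$$G\text{ has coefficients bounded by }6D,\quad\text{and}\quad -1\le G(a)-\frac{rQ(a)}{D}\le \frac{Q(a)}{D}\ \text{ at all generators }a.\tag{3}$$

Let $\Sigma_1$ be the fan obtained by cutting $\Sigma_0\times\mathbb R$ along the graphs of the chain. Over a cell $C$ of $\Sigma_0$ it has a *bottom* cell $t\le0$, a *top* cell $t\ge DQ$, and *middle* cells $G\le t\le G'$, where $G'-G$ is a facet form $\lambda$ of $C$. All are unimodular; for middle cells this is Lemma 7 with $p=1$ and $q=0$.

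The generators of a middle cell have the form $(a,G(a))$ or $(a,G'(a))$, with $a$ a generator of $C$. Its facet forms are $t-G$, $G'-t$ and the facet forms of $C$ other than $\lambda$. By (3),
$$\text{in a middle cell, each }z\text{-variable has weight at most }16D,\text{ and }t\text{ has weight }2.\tag{4}$$

Let $\Sigma_2$ be obtained from $\Sigma_1$ by cutting along all graphs $t=g_r+W_{s,i,j}$ with $0\le r<D^2$. Only the laps $g_r+T_s\le t\le g_r+T_{s-1}$ are affected. The members of the chain inside a lap are among these graphs, so each lap is subdivided exactly as in Lemma 7. Hence $\Sigma_2$ is unimodular. Its facet forms have $z$-coefficients bounded by $6D$ and $t$-coefficient $0$ or $\pm1$.

Each generator $\rho$ of a cell of $\Sigma_2$ is a sum of at most two generators of the enclosing cell of $\Sigma_1$. This needs proof only inside a lap. There, $\rho$ is a non-negative integer combination of the generators of a middle cell. The sum of all facet forms of $C$ equals $1$ at each of those generators, and it equals $1$ or $2$ at $\rho$ by Lemma 7.

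### 3.3 Choosing the digits

We define $6k$ digits on the coarse fan $\Sigma_1$, where (4) makes rounding harmless. At the generators $(0,\pm1)$, all digits are zero.

Any other generator $(a,t)$ satisfies $a\ne0$ and $0\le t\le DQ(a)$. Put $\theta=t/(DQ(a))\in[0,1]$, let $q_l\le 2D$ be the $1$-norm of the $l$-th block of $a$, and set
$$\phi_l(a,t)=\lfloor\theta(q_1+\dots+q_l)\rfloor-\lfloor\theta(q_1+\dots+q_{l-1})\rfloor .$$
Then
$$|\phi_l(a,t)-\theta q_l|<1,\qquad 0\le\phi_l(a,t)\le2D,\qquad \sum_l\phi_l(a,t)=\lfloor t/D\rfloor .\tag{5}$$
Extend the $\phi_l$ to $\Sigma_1$-linear functions. They are also $\Sigma_2$-linear. Apply Lemma 8 to $\Sigma_2$, with these digits and the given $D$. The result is a unimodular fan of dimension $18k+1$.

**Generators.** By (5), the map $L$ sends each generator of $\Sigma_1$ to a vector with entries bounded by $2D$. Since $L$ is linear on the cells of $\Sigma_1$, it sends generators of $\Sigma_2$ to vectors with entries bounded by $4D$. The remaining generators are $\pm(e_l-De_0)$.

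**Facet forms.** After the substitution for $t$, the facet forms of $\Sigma_2$ have coefficients bounded by $6D$. It remains to consider $x_l-\phi_l$.

On bottom cells $\phi_l=0$, and on top cells $\phi_l=\|\xi_l\|_1$. At a generator $(a,t)$ of a middle cell in round $r$, inequality (3) gives
$$-\frac1{DQ(a)}\le\theta-\frac r{D^2}\le\frac1{D^2}.$$
Multiplying by $q_l\le\min\{Q(a),2D\}$ yields $|\theta q_l-rq_l/D^2|\le2$. Together with (5), this shows that
$$\phi_l-\frac r{D^2}\|\xi_l\|_1 ,$$
which is linear on the cell, is bounded by $3$ at its generators. By (R) and (4), the digit $\phi_l$ has $z$-coefficients bounded by $48D+1$ and $t$-coefficient bounded by $6$. So the $x$-coefficients of $x_l-\phi_l$ are bounded by $6D+1$, and all its coefficients are bounded by $49D$.

**Separators.** Take the $D^2k^3$ functions
$$t-g_r-W_{s,i,j}\qquad(0\le r<D^2,\ k<s\le2k,\ 1\le i,j\le k).$$
None takes both signs on a cell. Over the interior of a cell of $\Sigma_0$, each graph lies strictly inside its own lap, and functions of the same lap differ by linear independence, as in Section 2.2. All have coefficient $1$ at $x_0$, so they are separators. They are all negative at $-e_0$ and all positive at $e_0$. This proves Lemma 5(b). ∎

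## 4 The matching upper bound

Following [DH16], a cone is *$\tau$-wide* if it contains a ball of radius $\tau$ centered at a unit vector. A pointed polyhedron is $\tau$-wide if the normal cones of all its vertices are.

We use the breadth-first search argument of [BDEHN14], but measure progress by the radius of a spherical cap of equal measure. Let $V(r)$ be the fraction of the sphere $S^{n-1}$ covered by a cap of angular radius $r$. Thus $V'(r)$ is proportional to $\sin^{n-2}r$. We need the Lévy–Gromov inequality in the following form.

**Theorem 9** ([CM17, Theorem 1.1 and Remark 1.7]). *Let $n\ge3$, let $K\subseteq\mathbb R^n$ be a closed convex cone with non-empty interior, and let $\sigma$ be the uniform probability measure on $X=K\cap S^{n-1}$. If a Borel set $E\subseteq X$ has $\sigma(E)=V(r)$ with $0<r<\pi$, then*
$$\sigma^+(E):=\liminf_{\varepsilon\downarrow0}\frac{\sigma(E^\varepsilon)-\sigma(E)}{\varepsilon}\ \ge\ V'(r),$$
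*where $E^\varepsilon$ is the $\varepsilon$-neighborhood of $E$ in $X$.*

The cited result applies because $X$ is an Alexandrov space of dimension $n-1$ and curvature at least $1$. For $n=2$, the set $X$ is a circle or an arc of length at most $\pi$, and the same inequality is immediate for finite unions of arcs.

**Theorem 10.** *For $n\ge2$ and $0<\tau\le1$, a $\tau$-wide polyhedron in $\mathbb R^n$ has diameter at most $\pi n/\tau$.*

*Proof.* Let $C\neq\mathbb R^n$ be a polyhedral cone containing the ball of radius $\tau$ around a unit vector $c$. Let $\alpha$ be the $(n-1)$-dimensional measure of $C\cap S^{n-1}$, and $\beta$ the $(n-2)$-dimensional measure of its boundary. The facets of $C$ have total area $\beta/(n-1)$ inside the unit ball, and their outer unit normals have inner product at most $-\tau$ with $c$. The divergence theorem for the constant field $c$, on the intersection of $C$ with the unit ball, gives
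$$\beta\le\frac{n-1}{\tau}\,\alpha .\tag{6}$$

Let $K$ be the union of the normal cones, which is convex. Suppose that some vertex has distance $d\ge3$ from a vertex $u$. For $0\le j<d$, let $E_j\subseteq X$ be the part covered by the cones of vertices within distance $j$ of $u$. Write $\sigma(E_j)=V(r_j)$, so that $0<r_0<\dots<r_{d-1}<\pi$.

The boundary of $E_j$ in $X$ consists of the facets shared by a cone at distance $j$ and a cone at distance $j+1$. Sum (6) over the cones at distance $j$ and apply Theorem 9. For $1\le j<d$ this gives
$$V'(r_{j-1})+V'(r_j)\ \le\ \sigma^+(E_{j-1})+\sigma^+(E_j)\ \le\ \frac{n-1}{\tau}\big(V(r_j)-V(r_{j-1})\big).$$
For all but at most one $j$, the function $V'$ is monotone on $[r_{j-1},r_j]$. In that case
$$V(r_j)-V(r_{j-1})\le(r_j-r_{j-1})\big(V'(r_{j-1})+V'(r_j)\big),$$
and hence $r_j-r_{j-1}\ge\tau/(n-1)$. Therefore $d-2\le\pi(n-1)/\tau$, which implies $d\le\pi n/\tau$. ∎

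*Proof of Theorem 2(2).* We use the width estimate of [DH16]. At any vertex, take a feasible basis $B$ and let $c$ be the sum of its rows. Then $\|c\|_2\le n^{3/2}\Delta_1$. The facets of the cone spanned by the rows are orthogonal to the columns of the adjugate of $B$. So $c$ has distance at least $|\det B|/(\sqrt n\,\Delta_{n-1})\ge1/(\sqrt n\,\Delta_{n-1})$ from each facet hyperplane. This cone lies in the normal cone of the vertex, so Theorem 10 applies with $\tau=1/(n^2\Delta_1\Delta_{n-1})$. ∎

## 5 Remarks

### 5.1 Can the volume expansion be improved?

The levels of our examples provide sets of small expansion.

*Proof of Theorem 3.* Take the polytope from the proof of Theorem 2(1). If it comes from Lemma 5(a), set $D=1$ and $Q=\|z\|_1$. In both cases $k=\Theta(n)$ and $D=\Theta(\Delta)$, and there are $kD^2$ laps with $k^2$ separators each.

For $s\le2k$, at least $k$ entries of each sorted list are as large as its $s$-th entry. So a lap has height $y_s+y'_s\le Q/(kD)$. Round $r$ starts at height at most $rQ/D$. Hence the lowest $J$ laps lie in $t\le JQ/(kD)$.

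Choose $J=\lceil D^2\sqrt k\,\rceil\le\min\{kD^2,2D^2\sqrt k\}$ and put $H=Jk^2$. Let $I_h$ be the set of vertices of level at least $h$. Every point with $t>2DQ/\sqrt k$ lies in the cell of a vertex of $I_H$.

The volume of a set of vertices is the probability that a standard Gaussian vector $(z,x)$ lies in one of their cells. Markov's inequality gives $Q\le24k$ with probability at least $1/2$. The variable $t$ is independent of $z$, centered, and normal with variance at least $kD^2$. Therefore
$$\operatorname{vol}(I_H)\ge c_0:=\tfrac12\Pr[N(0,1)>48]>0 .$$
Cells of positive level lie in the half-space $t\ge0$. Thus $c_0\le\operatorname{vol}(I_h)\le1/2$ for $1\le h\le H$.

By Lemma 4, all vertices of $\mathcal N(I_h)$ have level $h-1$. These $H$ neighborhoods are disjoint, so one of them satisfies
$$\operatorname{vol}(\mathcal N(I_h))\le\frac1H\le\frac{\operatorname{vol}(I_h)}{c_0D^2k^{2.5}} .\qquad ∎$$

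### 5.2 Geometric parameters

Bonifas et al. also bound the diameter in terms of the width of the normal cones, and in terms of an angle parameter $\delta$ of Brunsch and Röglin [BR13]. A polyhedron has the *local $\delta$-distance property* [DH16] if, in every feasible basis, the angle between each row and the span of the other rows has sine at least $\delta$. Dadush and Hähnle prove the bounds $O(\frac n\tau(1+\log\frac1\tau))$ and $O(\frac{n^2}\delta\log\frac n\delta)$. We obtain the exact orders for small $\tau$ and $\delta$.

**Corollary 11.** *Let $n\ge2$. For $0<\tau\le1/n^2$, the largest diameter of a $\tau$-wide polyhedron in $\mathbb R^n$ is $\Theta(n/\tau)$. For $0<\delta\le1/n$, the largest diameter under the local $\delta$-distance property is $\Theta(n^2/\delta)$. Simple polytopes attain both orders.*

*Proof.* The local $\delta$-distance property implies width $\delta/n$ [DH16, Lemma 5], so both upper bounds follow from Theorem 10.

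By the computation at the end of Section 4, a locally $\Delta$-bounded polytope is $1/(n\Delta)^2$-wide. In a feasible basis, each row has length at most $\sqrt n\,\Delta$ and distance at least $1/(\sqrt n\,\Delta)$ from the span of the others. So the polytope also has the local $1/(n\Delta^2)$-distance property. Now apply Theorem 2(1) with $\Delta=\lfloor1/(n\sqrt\tau)\rfloor$ and $\Delta=\lfloor1/\sqrt{n\delta}\rfloor$, respectively. ∎

### 5.3 Which sub-determinants could give a better bound?

Theorem 2 gives no lower bound for matrices all of whose sub-determinants are at most $\Delta$. It shows that any bound of smaller order than $\Delta^2n^3$ must use more than the entries and adjugates of the feasible bases being bounded by $\Delta$. Additional information does help: Bludov et al. [BGK+25] obtain $O(n^3\Delta\log n\Delta)$ when $\Delta$ bounds the determinants of all bases, feasible or not.

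The polytopes of Theorem 1 have exponentially many facets, but an unbounded example needs only $O(n^3)$. Keep only the cells over one fixed cell of $\Sigma_0$. Their union is a convex cone, so they are the normal cones of an unbounded polyhedron, and the separator argument is unchanged. By Lemma 7 and (2), they have $O(k^3)$ generators in total.

Finally, our feasible bases have large sub-determinants of intermediate order. In Section 2.2, let $a$ be the generator dual to $\mu_1$, so that $T_k(a)=k$. The rows $L(a,k)$ and $e_1-e_0,\dots,e_{2k}-e_0$ belong to a common feasible basis, and their $x$-columns have determinant $\pm k$. We do not know whether the diameter can be superquadratic when every feasible basis is totally unimodular.
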